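# The Data on Which Kurtosis-Based FastICA Converges Cubically from Almost Every Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurtosis-based FastICA converges cubically on mixtures of independent sources, and for two sources of equal kurtosis it reproduces the Rayleigh Quotient Iteration. We ask which other data have these properties. For the single-unit algorithm with whitened, infinite data, we classify the kurtosis contrasts for which almost every start converges faster than quadratically. They are the orthogonal sums of an explicit list of blocks, coming from matrix spaces and isoparametric hypersurfaces, and convergence is then cubic. We also determine which contrasts obey the exact error law of the 2×2 Rayleigh Quotient Iteration. On the classified data, unless one step suffices, the inter-channel interference averaged over uniform starts decays like $3^{-kt}$ for an integer $k\ge1$, and every $k$ occurs. The classification extends to the power method for real symmetric tensors of every order $d\ge3$.

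## 1 Introduction

Much of the appeal of the FastICA algorithm for independent component analysis (ICA) rests on a theorem of Hyvärinen and Oja [1]: with a kurtosis contrast and independent sources, almost every start converges cubically. Douglas [2] showed that for two sources of equal kurtosis the algorithm is the Rayleigh Quotient Iteration (RQI), up to alternating signs, so each step exactly cubes the inter-channel interference (ICI). Averaged over starts, however, the ICI typically falls only by a factor of three per step [2,3].

Later work extended the fast convergence to orthogonally decomposable tensors [4], described those tensors by polynomial equations [5], and found attracting eigenvectors for some other tensors [6]. We know of no converse. If FastICA converges cubically, or behaves exactly like the RQI, must the data look like independent sources? In this paper we assume no source model, and for infinite data we

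- classify the contrasts on which almost every start converges faster than quadratically,
- classify those on which each step exactly cubes the ICI, and
- show that, apart from one-step convergence, the average ICI on these contrasts has rate $1/3,\ 1/9,\ 1/27,\dots$, with every rate occurring.

The objects in the answer are classical. They are Euclidean Jordan algebras [7], positive Jordan triple systems [8], and the quartics of isoparametric hypersurfaces [9,10,11]. What is new is that a rate of convergence forces them. The last stage of the proof uses the structure theory of Terng [12,13] and Thorbergsson [14].

## 2 Kurtosis-Based FastICA Without a Source Model

Let $v\in\mathbb R^m$ have zero mean, identity covariance and finite fourth moments. Its kurtosis contrast and the single-unit FastICA update are

$$K(w)=E\{(w^Tv)^4\}-3|w|^4,\qquad G=\tfrac14\nabla K,\qquad w_{t+1}=\frac{G(w_t)}{|G(w_t)|}.\tag{1}$$

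We assume $K\not\equiv0$. The algorithm sees the data only through $K$, and only up to a constant factor. Up to such a factor, every quartic form occurs: multiply the Gaussian density by $1+\epsilon h$, where $h$ is bounded and has suitable moments through order four.

We identify $w$ with $-w$. If a trajectory is defined for all $t$ and converges, let $\delta_t$ be the angle between $w_t$ and the limit, and put $ICI_t=\tan^2\delta_t$. For independent sources this is the usual ICI.

Convergence has *order $p$* if $\delta_{t+1}=O(\delta_t^p)$. It is *faster than order $p\ge2$* if $\delta_t^{1/p^t}\to0$, and *faster than order one* if $\delta_t^{1/t}\to0$. Any order greater than $p$ is faster than order $p$.

A *frame* is an orthonormal set $e_1,\dots,e_r$ such that, for some constants $\kappa_i$ (possibly zero),

$$G\Big(\sum_i a_ie_i\Big)=\sum_i\kappa_ia_i^3e_i\qquad\text{for all }a\in\mathbb R^r.\tag{2}$$

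On the span of a frame, FastICA runs exactly as it would on $r$ independent sources with kurtoses $\kappa_i$. In the ICA model, a single frame spans $\mathbb R^m$.

## 3 Cubic Convergence and the Structure of the Kurtosis Contrast

A *block* is one of the following Euclidean spaces. Each vector in it has *spectral values* $\sigma_i(w)$, and the norm is scaled so that $|w|^2=\sum\sigma_i^2$. The list has some overlaps.

- **(B1) Spherical.** Any Euclidean space, with $\sigma_1=|w|$.
- **(B2) Eikonal.** A Euclidean space with a quartic form $F\ne\pm|w|^4$ satisfying $|\nabla F|^2=16|w|^6$. Write $F(w)=|w|^4\cos4\theta$ with $0\le\theta\le\pi/4$, and set $(\sigma_1,\sigma_2)=|w|(\cos\theta,\sin\theta)$.
- **(B3) Hermitian.** The Hermitian matrices of a given size over $\mathbb R$, $\mathbb C$ or $\mathbb H$, or of size three over the octonions, with their eigenvalues. Also $\mathbb R\oplus\mathbb R^p$, with $\sigma_{1,2}(s,z)=(s\pm|z|)/\sqrt2$.
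- **(B4) Matrix.** All $p\times p'$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$; the complex symmetric matrices; the quaternionic skew-Hermitian matrices; or the real or complex skew-symmetric matrices. The $\sigma_i$ are the singular values, with each pair counted once in the skew-symmetric cases.
- **(B5) Exceptional.** The traceless Hermitian $4\times4$ matrices over $\mathbb H$, with $\sigma_i=\mu_1+\mu_{i+1}$ ($i=1,2,3$) in terms of the eigenvalues $\mu_j$. Also the 54-dimensional complexification of the octonionic block, whose elements are brought to the form $\mathrm{diag}(\sigma_1,\sigma_2,\sigma_3)$, $\sigma_i\ge0$, by $E_6\times U(1)$.

Our main result follows. All theorems are proven in the Appendix.

**Theorem 1.** *For the iteration (1), the following are equivalent.*

*(a) Almost every start converges faster than order two.*

*(b) Almost every start converges with order three.*

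*(c) Every vector lies in the span of some frame.*

*(d) There is an orthogonal splitting $\mathbb R^m=V_0\oplus V_1\oplus\dots\oplus V_n$, with $V_1,\dots,V_n$ isometric to blocks, such that*

$$K(w)=\sum_{j=1}^n\kappa^{(j)}\sum_i\sigma_i(w^{(j)})^4.\tag{3}$$

*Here $w^{(j)}$ is the component of $w$ in $V_j$, and the $\kappa^{(j)}$ are nonzero constants.*

Thus cubic convergence forces each run to behave as if the sources were independent, but the apparent sources may vary with the start. Excluding this variation gives a converse to the theorem of [1].

**Corollary 1.** *We have $K(w)=\sum\kappa_i(e_i^Tw)^4$ for one orthonormal set $\{e_i\}$ if and only if (a) holds and, outside a null set of starts, only finitely many limits occur.*

**Example 1.** Let $v=ab^T$, where $a\in\mathbb R^p$ and $b\in\mathbb R^{p'}$ are independent standard Gaussian vectors and $p,p'\ge2$. This is the real keyhole channel. The weight is a matrix $X$, and its singular value decomposition gives $K(X)=6\sum\sigma_i^4$. FastICA is therefore $X\mapsto XX^TX$, normalized.

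No rotation splits $v$ into two independent groups. The maximizers of a split contrast would lie in the two summands, whereas the rank-one matrices form a connected spanning set.

**Example 2.** Let $P_1,\dots,P_k$ be anticommuting symmetric matrices with $P_i^2=I$, and put $u_i=w^TP_iw$. Assume that $u$ vanishes at some $w\neq0$; replacing $P_i$ by $P_i\oplus(-P_i)$ ensures this. Such matrices exist for every $k$.

Let $v$ be conditionally Gaussian with covariance $(1+b_0)I+\sum b_iP_i$, where the $b_i=\pm\epsilon$ are small, independent and symmetric. Then

$$K=3\epsilon^2(|w|^4+|u|^2).$$

This is an eikonal block with $F=2|u|^2-|w|^4$, which is, up to sign, the quartic of Ferus, Karcher and Münzner [11].

Condition (a) cannot be weakened to quadratic convergence. For $K(s,z)=s^4+\frac4{27}sz^3$, the ratio $y=s/z$ evolves as $y\mapsto9y^2+1/(3y)$. Positive values at least triple, and values below $-1/3$ become positive. On $[-1/3,0)$ the slope is at most $-3$, so at most one orbit stays there. Hence $y_t\to\infty$ from almost every start, and $\delta_{t+1}\sim\delta_t^2/9$.

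The argument also applies to the tensor power method of any order.

**Theorem 2.** *Let $K\not\equiv0$ be a real form of degree $d\ge3$, and iterate (1) with $G=\nabla K/d$. Theorem 1 remains true with order $d-2$ in (a), order $d-1$ in (b), exponent $d-1$ in (2), and exponent $d$ in (3). For odd $d$, only the blocks (B3) are allowed.*

For $d=3$, the equivalence of (c) and (d) is essentially the theorem of Jordan, von Neumann and Wigner [7]. Theorem 2 then characterizes their algebras by almost-everywhere superlinear convergence of the power method.

## 4 The Rayleigh Quotient Iteration and the Average ICI

We return to the kurtosis contrast. For a symmetric $2\times2$ matrix with distinct eigenvalues, the angle between the RQI iterate and an eigenvector obeys $\tan\phi_{t+1}=-\tan^3\phi_t$. The identity found in [2] thus gives the error law

$$ICI_{t+1}=ICI_t^3\qquad(t\ge0).\tag{4}$$

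**Theorem 3.** *Almost every start of (1) converges and satisfies (4) if and only if $K$ is a nonzero multiple of one of the following:*

*(i) $|w|^4$, for which every start is fixed;*

*(ii) $|x|^4-|z|^4$, for a nontrivial orthogonal splitting $w=(x,z)$;*

*(iii) $3|w|^4+F(w)$, with $F$ as in (B2).*

*In cases (ii) and (iii), almost every trajectory stays in a plane, where its angle follows an RQI trajectory: $\theta_t=\phi_t$ in case (ii), and $\theta_t=(-1)^t\phi_t$ in case (iii).*

Tkachev [10] showed that the forms $F$ in (B2) are $\pm(|w|^4-8|x|^2|z|^2)$ and the Cartan–Münzner polynomials of isoparametric hypersurfaces with four principal curvatures. The two-source mixture of [2] is the case $F=\mathrm{Re}(w_1+iw_2)^4$. Every such hypersurface, including the inhomogeneous ones of [11], therefore supplies data on which FastICA follows the RQI.

The cubing law does not determine the average rate.

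**Theorem 4.** *Let $K$ satisfy the conditions of Theorem 1, and suppose that it is not $\kappa|\Pi w|^4$ for an orthogonal projection $\Pi$. Let $w_0$ be uniform on the sphere. There are an integer $k\ge1$ and constants $C_1,C_2>0$, depending on $K$, such that*

$$C_1\,3^{-kt}\le E\{ICI_t\}\le C_2\,3^{-kt}\qquad(t\ge1).\tag{5}$$

*If $n\ge2$ in (3), then $k=1$. For a single block of $p\times p'$ matrices over $\mathbb R$, $\mathbb C$ or $\mathbb H$ with $p,p'\ge2$, we have $k=2$, $3$ or $5$, respectively. In Example 2, $k$ is the number of matrices $P_i$.*

The excluded contrasts converge in one step. In every other case the average convergence is linear, at $4.77k$ dB per iteration. The $2\times2$ keyhole channel, for instance, obeys (4) exactly but gains 9.54 dB per iteration, twice the two-source figure. Its singular values repel, which makes slow starts rarer.

## 5 Conclusions

With infinite data, almost-everywhere cubic convergence of single-unit FastICA restricts the fourth-order cumulants to an explicit list. Independent sources give the members that have finitely many generic limits. The relationship with the RQI extends to all isoparametric quartics, and the one-third rule is the first of the rates $3^{-k}$. Finite-sample behavior on these data is not addressed here.

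## Appendix

Let $K$ have degree $d\ge3$ and put $q=d-1$, so that $q=3$ for the kurtosis. Let $T$ be the symmetric $q$-linear map with $T(w,\dots,w)=G(w)$. The form $\langle T(u_1,\dots,u_q),u_{q+1}\rangle$ is fully symmetric. Hence $H(w)=T(w,\dots,w,\cdot)$ is a symmetric matrix, and $DG=qH$. We write $G^t$ for the $t$-th iterate, and $\Phi$ for the map induced by $G$ on projective space.

**Lemma 1.** *A vector $w$ lies in the span of a frame if and only if, with $H=H(w)$,*

$$T(H^{n_1}w,\dots,H^{n_q}w)=H^{1+n_1+\dots+n_q}w\qquad\text{for all }n_i\ge0.\tag{6}$$

*In that case, the nonzero projections of $w$ on the eigenspaces of $H$, normalized, form a frame. If (6) holds on a set of positive measure, it holds everywhere.*

*Proof.* On the span of a frame, polarization shows that $T$ is coordinatewise multiplication with weights $\kappa_i$. For $w=\sum c_ie_i$ this gives $He_i=\kappa_ic_i^{q-1}e_i$, and (6) follows.

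Conversely, (6) gives $T(f_1(H)w,\dots,f_q(H)w)=H(f_1\cdots f_q)(H)w$ for all polynomials $f_i$. Taking the $f_i(H)$ to be spectral projectors produces the frame. Finally, each identity (6) is polynomial in $w$. ∎

The next lemma is a standard fact of potential theory.

**Lemma 2.** *Let $f_t$ be vector-valued holomorphic maps on the polydisc $\{|\zeta_j|<\rho\}$, with $|f_t|\le C^{n_t}$ and $n_t>0$. If $|f_t|^{1/n_t}\to0$ on a set of real points of positive measure, then $|f_t|^{1/n_t}\to0$ uniformly on a complex neighborhood of the origin.*

*Proof.* Shrink $\rho$ slightly. The functions $h_t=n_t^{-1}\log|f_t|-\log C$ are nonpositive and plurisubharmonic. At a point of the product of the upper half-discs, $h_t$ is at most its integral against a product of harmonic measures. That product gives the real set positive mass, so $h_t\to-\infty$ at the point by Fatou's lemma.

For $|\zeta_j|<\rho/3$, apply the sub-mean inequality on the polydisc of radius $2\rho/3$ about $\zeta$. It bounds $h_t(\zeta)$ by a fixed positive multiple of the integral of $h_t$ over the product of the upper half-discs of radius $\rho/3$. This integral tends to $-\infty$, again by Fatou's lemma. ∎

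### Proof of Theorems 1 and 2

Clearly (b) implies (a).

**(a) implies (c).** We use induction on $m$, the case $m=1$ being trivial.

*Step 1: the limits are fixed points.* Suppose $w_t\to e$ with $G(e)=0$. Then $K(e)=0$, and the Łojasiewicz inequality [17] gives $|G|\ge c|K|^\vartheta$ near $e$ for some $\vartheta<1$. The cosine $|K(w_t)|/|G(w_t)|$ of the angle between $w_t$ and $w_{t+1}$ then tends to zero, contradicting convergence. So every limit satisfies $G(e)=\kappa e$ with $\kappa=K(e)\ne0$.

The unit vectors with this property form a semialgebraic set. It is a finite union of connected analytic manifolds on which $H(e)$ has constant rank [17]. One of them, $M$, contains the limits of a set of starts of positive measure.

Points of $M$ are critical for $K$ on the sphere, so $\kappa$ is constant on $M$. Differentiating $G(e)=\kappa e$ gives $qH(e)\tau=\kappa\tau$ for $\tau\in T_eM$. We thus have an orthogonal $H(e)$-invariant splitting, analytic in $e$,

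$$\mathbb R^m=\mathbb Re\oplus T_eM\oplus N_e\oplus Y_e,\qquad N_e=\ker H(e).$$

Parametrize $M$ locally by $e(x)$, choose analytic orthonormal bases of $N_e$ and $Y_e$, and give the line through $e(x)+z+y$ the coordinates $(x,z,y)$. Then

$$\Phi(x,z,y)=(x,\,0,\,\Lambda(x)y)+O(|z|^2+|y|^2),\tag{7}$$

where $\Lambda=(q/\kappa)H(e)|_{Y_e}$ is invertible.

*Step 2: $Y_e=0$.* By Egorov's theorem, there is a set $S$ of starts of positive measure whose orbits stay in one small coordinate box after a common time, and for which $\epsilon_t=\sup_S(|z_t|+|y_t|)$ satisfies $\epsilon_t^{1/t}\to0$.

Let $\Delta_t$ be the coordinate difference of two such orbits, and let $\Delta y_t$ be its last component. By (7), there is a constant $B$ such that, for large $t$,

$$|\Delta_{t+1}|\le B|\Delta_t|,\qquad|\Delta y_t|\le B|\Delta y_{t+1}|+B\epsilon_t|\Delta_t|.$$

Iterate the second inequality and use $B^j|\Delta y_{t+j}|\le2B^j\epsilon_{t+j}\to0$. This gives

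$$|\Delta y_t|\le\eta_t|\Delta_t|,\qquad\eta_t=\sum_{j\ge0}B^{2j+1}\epsilon_{t+j}\longrightarrow0.$$

Choose a density point $w_0\in S$ at which the derivative of every rational map $\Phi^t$ has its maximal rank $r_t$. Since $S$ approaches $w_0$ from every direction, the range of $D\Phi^t(w_0)$ lies in the cone $\{|\Delta y|\le\eta_t|\Delta|\}$.

The ranks $r_t$ are nonincreasing, so they are constant from some index $j\ge1$ on. In the identity

$$D\Phi^{t+j}(w_0)=D\Phi^j(w_t)\,D\Phi^t(w_0),$$

the left side has rank $r_j$, and $D\Phi^j(w_t)$ has rank at most $r_j$. These two maps therefore have the same range. Letting $t\to\infty$, we find that the range of $D\Phi^j(w_\infty)=\mathrm{diag}(I,0,\Lambda^j)$ lies in $\{\Delta y=0\}$. As $\Lambda$ is invertible, $Y_e=0$.

*Step 3: the mixed terms vanish.* For $e\in M$ and $z\in N_e$, let $Q_\ell(e,z)$ be $T$ evaluated on $\ell$ copies of $z$ and $q-\ell$ copies of $e$. We have $Q_1=0$. Suppose that $Q_1,\dots,Q_{\ell-1}$ vanish identically, where $2\le\ell\le q$.

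Then $\langle Q_\ell,e\rangle=\langle Q_{\ell-1},z\rangle=0$. Differentiating this identity along a curve of pairs $(e,z)$ gives

$$(q-\ell+1)\langle Q_\ell,\dot e\rangle+\ell\langle Q_{\ell-1},\dot z\rangle=0.$$

So $Q_\ell$ is orthogonal to $e$ and to $T_eM$. By Step 2, $Q_\ell\in N_e$.

Suppose that $\ell<q$ and $Q_\ell(e_0,\cdot)\not\equiv0$ for some $e_0\in M$. This map is the gradient of a nonzero form on $N_{e_0}$. A maximizer of the modulus of that form on the unit sphere is an eigenvector $z^*$ with nonzero eigenvalue. In coordinates centered at $e_0$,

$$\Phi(x,z)=\Big(x,\ \kappa^{-1}\tbinom q\ell Q_\ell(e(x),z)\Big)+O(|z|^{\ell+1}).$$

This map extends holomorphically. For starts in a small complex polydisc, $|z_t|$ at least halves at each step and the drift of $x_t$ is summable. Thus every $z_t$ is a holomorphic function of the start, bounded by one.

At real starts $|z_t|=O(\delta_t)$. Since $\ell\le q-1$, condition (a) gives $|z_t|^{1/\ell^t}\to0$ at almost every real start. By Lemma 2, this convergence is uniform near the origin. On the other hand, for some $\beta\ne0$,

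$$z_t(0,sz^*)=\beta^{(\ell^t-1)/(\ell-1)}s^{\ell^t}z^*+O(s^{\ell^t+1}).$$

By Cauchy's estimate, the maximum of $|z_t|^{1/\ell^t}$ on any small circle $|s|=\rho$ stays bounded away from zero. This is a contradiction.

Hence $Q_\ell=0$ for all $1\le\ell<q$, and $Q_q\in N_e$. That is,

$$G(se+z)=\kappa s^qe+G(z),\qquad G(z)\in N_e\qquad(e\in M,\ z\in N_e).\tag{8}$$

*Step 4: induction.* The analytic map $(x,s,z)\mapsto se(x)+z$ is a local diffeomorphism at $(x,1,0)$, and hence almost everywhere. By Fubini's theorem, for almost every $e\in M$, almost every start in $\mathbb Re\oplus N_e$ converges faster than order $q-1$. Fix such an $e$. By (8), $G|_{N_e}$ is the gradient map of $K|_{N_e}$.

Suppose $K|_{N_e}\not\equiv0$. The limit $\gamma(z)=\lim|G^t(z)|^{1/q^t}$ exists, because $(C|G^t(z)|)^{1/q^t}$ is nonincreasing for large $C$. It is positive on the nonzero multiples of an eigenvector with nonzero eigenvalue. By Lemma 2, it is therefore positive for almost every $z\in N_e$.

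For almost every $z$, we can thus choose $s$ with $|\kappa|^{1/(q-1)}|s|<\gamma(z)$ such that $se+z$ converges faster than order $q-1$. By (8), the angle between $G^t(se+z)$ and $G^t(z)$ is $O(\rho^{q^t})$ for some $\rho<1$. So $K|_{N_e}$ satisfies (a). By induction, each $z\in N_e$ lies in the span of a frame in $N_e$. If $K|_{N_e}\equiv0$, this is trivially true.

By (8), adjoining $e$ to such a frame gives a frame. Thus (6) holds on a set of positive measure in $\mathbb R^m$, and Lemma 1 gives (c).

**(c) implies (b).** Let $r$ be the maximal dimension of $\mathrm{span}\{H(w)^jw:j\ge0\}$. It is attained on an open set $\Omega$ of full measure. On $\Omega$, Lemma 1 gives a canonical frame with

$$w=\sum_{i=1}^rc_ie_i,\qquad c_i>0,\qquad\lambda_i=\kappa_ic_i^{q-1}\ \text{distinct}.$$

Ordered by the $\lambda_i$, these quantities depend smoothly on $w$. At most one $\kappa_i$ is zero. Along any curve in $\Omega$,

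$$\dot\kappa_i=0,\qquad\langle\dot e_i,e_j\rangle=0,\qquad\dot c_i=\langle\dot w,e_i\rangle.\tag{9}$$

The first identity holds because $\kappa_i=K(e_i)$ and $e_i$ is critical for $K$ on the sphere. For the second with $i\ne j$, differentiate $G(e_i)=\kappa_ie_i$ and use $H(e_i)e_j=0$. This gives $\kappa_i\langle\dot e_i,e_j\rangle=0$. Now $\langle\dot e_i,e_j\rangle$ is antisymmetric in $i,j$, and $\kappa_i,\kappa_j$ are not both zero. The third identity follows from the second and $c_i=\langle w,e_i\rangle$.

So $c:\Omega\to\mathbb R^r$ is a submersion. For almost every $w$, the largest $|\lambda_i|$ is therefore nonzero and unique; call its index 1. We have

$$G^t(w)=\sum_ic_i\lambda_i^{(q^t-1)/(q-1)}e_i.\tag{10}$$

The ratios $\rho_{i,t}$ of the other coordinates to the first tend to zero, and $\rho_{i,t+1}=(\kappa_i/\kappa_1)\rho_{i,t}^q$. This proves (b).

**(c) implies (d).**

*Step 1: the level sets of $c$ are isoparametric.* Let $L$ be a connected component of a level set $\{c=c^0\}$. It lies in a sphere about the origin and is closed in $\Omega$. A limit of frames with fixed $\kappa_i$ is again a frame, so every limit point of $L$ has $r$ distinct $\lambda_i$ and belongs to $\Omega$. Thus $L$ is compact.

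By (9), the $e_i$ form a parallel orthonormal basis of the normal bundle of $L$. For $a\in\mathbb R^r$ and $x\in L$, put $\xi_a(x)=\sum a_ie_i(x)$. The derivative $S_a$ of $\xi_a$ along $L$ is minus a shape operator. These symmetric operators commute, by the Ricci equation.

On a common eigenvector $\tau$ we have $S_a\tau=\alpha(a)\tau$ for a linear form $\alpha(a)=\sum\alpha_ia_i$. Since $\xi_{c^0}(x)=x$, we have $\alpha(c^0)=1$. Differentiating $G(\xi_a)=\sum\kappa_ia_i^qe_i$ along $\tau$ gives

$$\sum_i\alpha_ia_i=0\quad\Longrightarrow\quad\sum_i\alpha_i\kappa_ia_i^q=0.\tag{11}$$

Suppose that three of the $\alpha_i$ are nonzero. Set the corresponding products $\alpha_ia_i$ equal to $s,\ s',\ -s-s'$, and set the other $a_i$ to zero. The coefficient of $s^{q-1}s'$ in (11) shows that the third $\kappa_i$ vanishes. By symmetry all three vanish, which is impossible.

If exactly $\alpha_i$ and $\alpha_j$ are nonzero, then (11) gives $\kappa_i\alpha_j^{q-1}=\kappa_j(-\alpha_i)^{q-1}$. So $\kappa_i\kappa_j\neq0$, and $\alpha_j/\alpha_i$ has at most two possible values.

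Together with $\alpha(c^0)=1$, this leaves finitely many possibilities for $\alpha$. By continuity, the eigenvalues of each $S_a$ are constant on $L$. Thus $L$ has flat normal bundle and constant principal curvatures, which is the definition of an isoparametric submanifold.

*Step 2: the structure theory.* Fix a normal space $\nu\cong\mathbb R^r$. The *focal hyperplanes* are the sets $\ker\alpha$, and the *parallel manifolds* are the sets $\xi_a(L)$. We use the following facts about compact connected isoparametric submanifolds.

- **(I1)** The reflections in the focal hyperplanes generate a finite group $W$. The parallel manifolds partition $\mathbb R^m$, and each meets $\nu$ in one $W$-orbit. Every $W$-invariant polynomial on $\nu$ extends to a polynomial that is constant on them [12,13].
- **(I2)** Split $\nu$ into the $W$-fixed space and the irreducible pieces $\nu_j$. Then $\mathbb R^m$ splits orthogonally in the same way, and $L$ is the product of a point and full irreducible isoparametric submanifolds $L_j$ with normal spaces $\nu_j$ [12,13].
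- **(I3)** If $\dim\nu_j\ge3$ [14], or if its reflection group has type $A_2$ [15], then the parallel manifolds of $L_j$ are the orbits of the isotropy representation of an irreducible symmetric space. Its Cartan subspace is $\nu_j$, and its Weyl group is the given reflection group.

Since $K(\xi_a(x))=\sum\kappa_ia_i^d$ for all $x$, (I1) shows that this form is $W$-invariant. A reflection with $\alpha_i\alpha_j\ne0$ therefore preserves $\kappa_ia_i^d+\kappa_ja_j^d$. It then preserves the Hessian determinant of that form, a nonzero multiple of $(a_ia_j)^{d-2}$, so it exchanges the two axes. Thus every focal hyperplane has the form $a_i=0$ or $a_i=\pm a_j$.

Join $i$ to $j$ when a hyperplane of the second kind occurs, and let $I$ be a connected component of this graph. Change the signs of the $e_i$ along a spanning tree so that the corresponding factor $W_I$ of $W$ contains all permutations of $I$. Then $\kappa_i$ is constant on $I$. Moreover, $W_I$ consists of the permutations alone (type $A$), the permutations with evenly many sign changes (type $D$), or all signed permutations (type $B$). For odd $d$ and $\kappa_i\neq0$, only type $A$ preserves $\sum_Ia_i^d$.

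Grouping the factors in (I2) gives $\mathbb R^m=\bigoplus V_I$, and $K$ is the sum of its restrictions to the $V_I$.

*Step 3: identifying the summands.* A component with $\kappa_i=0$ gives $V_0$. For the others there are three cases.

If $|I|=1$, then $|w|=|a_i|$ on $V_I$. For even $d$ this is (B1). For odd $d$, the group is trivial and $V_I$ is a line, which belongs to (B3).

If $|I|=2$ and the type is $A$, the factor of $L$ is a point times a round sphere. This gives the block $\mathbb R\oplus\mathbb R^p$ of (B3). For the other types, (I1) extends $\mathrm{Re}(a_1+ia_2)^4$ to a quartic form $F$ on $V_I$. Its gradient lies in the normal planes, so $|\nabla F|^2=16|w|^6$. This gives (B2).

If $|I|\ge3$, then (I3) applies, after removing the fixed line in type $A$. The classification of symmetric spaces [16] leaves the following groups.

| Type | Groups | Blocks |
|---|---|---|
| $A$ | $SL(p,\mathbb R)$, $SL(p,\mathbb C)$, $SL(p,\mathbb H)$, $E_{6(-26)}$ | (B3), with the fixed line as the trace |
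| $B$, $D$ | $SO(p,p')$, $SU(p,p')$, $Sp(p,p')$, $Sp(p,\mathbb R)$, $Sp(p,\mathbb C)$, $SO(p,\mathbb C)$, $SO^*(2p)$ | (B4), in the order listed there |
| $D_3$, $B_3$ | $SL(4,\mathbb H)$, $E_{7(-25)}$ | (B5) |

Except in type $D_4$, the reflection group determines the coordinates $a_i$ up to signed permutations (in type $A$, up to permutations and the signs of the two summands). In type $D_4$, the three choices are exchanged by triality automorphisms of $\mathfrak{so}(4,4)$ or $\mathfrak{so}(8,\mathbb C)$. So, after an isometry, $\sum_Ia_i^d=\sum\sigma_i^d$. This proves (d).

**(d) implies (c).** A union of frames from different summands is a frame, so it suffices to treat one block.

Each block other than (B2) is an isotropy representation of a symmetric space, possibly with a fixed line added. Every vector lies in a Cartan subspace (plus that line), on which $K=\kappa\sum a_i^d$ in orthonormal coordinates. At regular points, this subspace is the normal space of the orbit, so it contains the gradient of the invariant $K$. Its coordinate axes thus form a frame.

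For (B2), the function $\theta$ has unit gradient on the sphere wherever $|F|<1$, so its gradient lines are arcs of great circles. On the plane of such a circle, $F=\mathrm{Re}(a_1+ia_2)^4$ in suitable orthonormal coordinates, and $\nabla F$ lies in the plane. Both statements extend from the arc by homogeneity and analyticity.

Since $\sigma_1^2\sigma_2^2=(|w|^4-F)/8$ and $d$ is even, $K$ is a polynomial in $|w|^2$ and $F$. Hence $\nabla K$ also lies in the plane, and the two axes form a frame. Lemma 1 covers the remaining vectors. ∎

### Proof of Corollary 1

The "only if" part follows from (10). For the converse, the map $(x,a)\mapsto\xi_a(x)$ is onto, and its Jacobian $|\det S_a|$ is nonzero for almost every $a$. If $\kappa_i\ne0$, the start $\xi_a(x)$ converges to $\pm e_i(x)$ for an open set of $a$. Thus $e_i$ takes finitely many values on a subset of $L$ of full measure. It is continuous and $L$ is connected, so it is constant. Hence $K(w)=\sum\kappa_i(e_i^Tw)^4$. ∎

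### Proof of Theorem 3

Convergence together with (4) implies (b), so the canonical frames are available. With dominant index 1 and $\rho_i=c_i/c_1$, equation (4) at $t=0$ reads

$$\sum_{i>1}(\kappa_i/\kappa_1)^2\rho_i^6=\Big(\sum_{i>1}\rho_i^2\Big)^3.$$

Because $c$ is a submersion, this is a polynomial identity in $\rho$. So either $r=1$, or $r=2$ and $\kappa_2=\pm\kappa_1$.

If $r=1$, we obtain (i). If $r=2$ and $\kappa_2=-\kappa_1$, the two indices lie in different components of the graph above, and we obtain (ii). If $r=2$ and $\kappa_2=\kappa_1$, put $F=4K/\kappa_1-3|w|^4$. On each normal plane of $L$, this form equals $\mathrm{Re}(a_1+ia_2)^4$ and has its gradient in the plane. So $|\nabla F|^2=16|w|^6$, and we obtain (iii).

Conversely, case (i) is trivial. In cases (ii) and (iii), almost every start lies in the plane of a frame with $\kappa_2/\kappa_1=-1$ or $+1$, respectively. In that plane $\tan\theta_{t+1}=(\kappa_2/\kappa_1)\tan^3\theta_t$, which gives (4) and the stated relation to $\phi_t$. ∎

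### Proof of Theorem 4

By hypothesis, at least two $\kappa_i$ are nonzero. Let $R$ be the ratio of the second largest $|\lambda_i|$ to the largest. By (10), for $t\ge1$,

$$ICI_t=\sum_{i>1,\ \kappa_i\ne0}\Big|\frac{\kappa_1}{\kappa_i}\Big|\,\Big|\frac{\lambda_i}{\lambda_1}\Big|^{3^t}\asymp R^{3^t},$$

where $\asymp$ denotes two-sided bounds with constants depending only on $K$. Since $R$ is scale invariant, we may take the start to be standard Gaussian.

Discard the null set of $a$ having a zero entry or a repeated value $\kappa_ia_i^2$. By Lemma 1, $\xi_a(x)$ then determines the $e_i(x)$ up to order and sign, and these determine $x$. So almost every vector has between one and $2^rr!$ preimages under $(x,a)\mapsto\xi_a(x)$. Changing variables gives

$$P(R>1-\epsilon)\asymp\int_{R>1-\epsilon}e^{-|a|^2/2}\,|\det S_a|\,da.$$

The polynomial $\det S_a$ is a product of linear forms and does not depend on $x$. Consider the tie hyperplanes $|\kappa_i|^{1/2}a_i=\pm|\kappa_j|^{1/2}a_j$, for $i\neq j$ with $\kappa_i\kappa_j\ne0$. Let $k-1$ be the least order of vanishing of $\det S_a$ along one of them.

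If $R>1-\epsilon$, then $a$ is within $O(\epsilon|a|)$ of a tie hyperplane, so the integral is $O(\epsilon^k)$. For the reverse bound, take a hyperplane attaining the least order. Integrate near a point of it where the tied pair is dominant and through which no other focal hyperplane passes. Hence $P(R>1-\epsilon)\asymp\epsilon^k$, and

$$E\{R^N\}=\int_0^1N(1-\epsilon)^{N-1}P(R>1-\epsilon)\,d\epsilon\asymp N^{-k}.$$

Taking $N=3^t$ proves (5).

It remains to evaluate $k$. If $n\ge2$, the largest values $|\lambda_i|$ of the different summands are independent, and each has a chi-square radial factor. A near tie between the two largest then has probability at least $c\epsilon$, so $k=1$.

For rectangular Gaussian matrices, the singular value density vanishes at ties through the factor $\prod_{i<j}|\sigma_i^2-\sigma_j^2|^\beta$, with $\beta=1,2,4$. So $k=\beta+1$.

In Example 2, we have $\sigma_1^2-\sigma_2^2=|u|$, so $R=(1-|u|)/(1+|u|)$ on the unit sphere. At a zero of $u$, the gradients $2P_iw$ are nonzero, mutually orthogonal and tangent to the sphere. Hence $P(|u|<\epsilon)\asymp\epsilon^k$, where $k$ is the number of matrices. ∎
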